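# A Short Existence Proof for the Multivariate Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen proved that the $p$-variate gamma distribution of Krishnamoorthy and Parthasarathy exists, for every non-singular associated covariance matrix, if its degree of freedom $\nu$ is a positive integer or exceeds the integer part of $(p-1)/2$. His argument depends on the existence of non-central Wishart distributions with non-integer degrees of freedom. Here the result is proved by a single induction on $p$, which needs only univariate normal and gamma variables and no Wishart distribution. The induction also gives the existence of the non-central $p$-variate gamma distribution whenever $\nu$ exceeds the integer part of $(p+r-1)/2$, where $r$ is the rank of the non-centrality matrix.

*Key words and phrases:* multivariate gamma distribution, non-central multivariate gamma distribution, Laplace transform

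*Mathematics Subject Classifications:* 60E05, 62E10

## 1. Introduction

Let $\Sigma=(\sigma_{ij})$ be a non-singular $(p\times p)$-covariance matrix, $T=\operatorname{diag}(t_1,\dots,t_p)$ with $t_j\ge0$, and $\nu=2\alpha>0$. If

$$|I_p+\Sigma T|^{-\alpha} \tag{1.1}$$

is the Laplace transform (Lt) of a probability density (pdf) on $(0,\infty)^p$, then this pdf defines the $\Gamma_p(\alpha,\Sigma)$-distribution of Krishnamoorthy and Parthasarathy [3]. The non-central $\Gamma_p(\alpha,\Sigma,\Delta)$-distribution, with a symmetric positive semi-definite matrix $\Delta$, is defined in the same way by

$$L_p(T;\Sigma,\Delta)=|I_p+\Sigma T|^{-\alpha}\operatorname{etr}\big(-T(I_p+\Sigma T)^{-1}\Delta\big), \tag{1.2}$$

where $\operatorname{etr}=\exp\operatorname{tr}$. For $p=1$ there is always such a pdf, because the Poisson mixture of gamma densities

$$g_\alpha(x,y)=e^{-y}\sum_{n=0}^\infty\frac{y^n}{n!}\,\frac{x^{\alpha+n-1}e^{-x}}{\Gamma(\alpha+n)},\quad y\ge0,\qquad\text{has the Lt}\qquad (1+t)^{-\alpha}\exp\Big(-\frac{ty}{1+t}\Big). \tag{1.3}$$

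For general $p$ the question is which values of $\alpha$ yield a pdf. Royen [6] showed that (1.1) does so for $2\alpha\in\mathbb N$ and for $2\alpha>[(p-1)/2]$, where $[\,\cdot\,]$ denotes the integer part. He splits the coordinates into two halves. One half is the diagonal of a Wishart matrix, and conditionally on this matrix the other half is the diagonal of a non-central Wishart matrix. The positivity then comes from the theorem that non-central Wishart distributions of order $m$ exist for all real $2\alpha>m-1$ and all $\Delta$ (see Letac and Massam [4]). That theorem needs a proof of its own, by zonal polynomials, by Wishart processes [2], or by the splitting of such processes due to Ahdida and Alfonsi [1].

In section 2 the coordinates are removed one at a time instead. Each removal lowers $p$ by one and raises the rank $r$ of the non-centrality matrix by at most one, so $p+r$ never increases. A removal is possible as soon as $2\alpha>\min(r,p-1)$, and this minimum is at most $[(p+r-1)/2]$. Starting from $r=0$, we arrive at Royen's bound. The only calculations are the formula (1.3), a one-dimensional Gaussian integral and a rank-one update of a matrix.

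The single step has predecessors. For $\Delta=0$ the recursion (2.4) below amounts to theorem 2 in Royen [5]. The random matrix (2.3) is the Bartlett-type construction of Ahdida and Alfonsi [1, theorem 9], who compose such steps in a fixed dimension to simulate Wishart matrices. A related elimination by Gaussian and gamma integrals is applied to spanning-tree polynomials by Salazar [7]. What is added here is the induction on $p+r$ and $p$ just described, in which a coordinate is discarded after every step. No result of these papers is assumed.

## 2. The Existence Proof by Induction on the Dimension

**Theorem 1.** *Let $\Sigma$ be a non-singular $(p\times p)$-covariance matrix and $\Delta$ a symmetric positive semi-definite $(p\times p)$-matrix of rank $r$. If*

$$2\alpha>[(p+r-1)/2],$$

*then $L_p(T;\Sigma,\Delta)$ is the Lt of a pdf on $(0,\infty)^p$.*

The main result of [6] follows at once.

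**Theorem 2** (Royen). *For every non-singular $(p\times p)$-covariance matrix $\Sigma$ and every $2\alpha\in\mathbb N\cup([(p-1)/2],\infty)$, the function $|I_p+\Sigma T|^{-\alpha}$ is the Lt of a pdf on $(0,\infty)^p$.*

**Proof of theorem 2.** For $2\alpha>[(p-1)/2]$ take $\Delta=0$ in theorem 1. The squared components of an $N_p(0,\frac12\Sigma)$-vector have a joint pdf with the Lt $|I_p+\Sigma T|^{-1/2}$, and its convolution powers cover $2\alpha\in\mathbb N$. $\square$

**Proof of theorem 1.** We fix $\alpha$ and use induction on $p$. For $p=1$ the pdf is $\Sigma^{-1}g_\alpha(x/\Sigma,\Delta/\Sigma)$ by (1.3). Let $p\ge2$ and put $k=\min(r,p-1)$. This integer is at most the mean of $r$ and $p-1$, so $k<2\alpha$.

*The construction.* Let $v$ be the last column of $\Sigma$ divided by $\sqrt{\sigma_{pp}}$. Then

$$\Sigma=\Sigma_*+vv^\top,\qquad \Sigma_*=\begin{pmatrix}\Sigma_0&0\\0&0\end{pmatrix}, \tag{2.1}$$

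where the Schur complement $\Sigma_0$ is a non-singular covariance matrix of order $p-1$. We can also write

$$\Delta=\sum_{i=1}^k m_im_i^\top+c\,vv^\top,\qquad m_i\in\mathbb R^p,\quad c\ge0. \tag{2.2}$$

Indeed, for $r<p$ take $c=0$. For $r=p$ take $c=(v^\top\Delta^{-1}v)^{-1}$, which makes $\Delta-c\,vv^\top$ positive semi-definite of rank $p-1$.

Let $Z_1,\dots,Z_k,U$ be independent, where the $Z_i$ are $N(0,\frac12)$-distributed and $U$ has the pdf $g_{\alpha-k/2}(\,\cdot\,,c)$. This pdf exists because $k<2\alpha$. Define

$$Y=\sum_{i=1}^k(m_i+Z_iv)(m_i+Z_iv)^\top+U\,vv^\top. \tag{2.3}$$

With $Y_0$ and $T_0$ denoting the upper left blocks of order $p-1$ in $Y$ and $T$, we claim that

$$L_p(T;\Sigma,\Delta)=E\big(L_{p-1}(T_0;\Sigma_0,Y_0)\,e^{-t_pY_{pp}}\big). \tag{2.4}$$

*Verification of (2.4).* By continuity we may assume that all $t_j>0$. Put

$$K=(T^{-1}+\Sigma)^{-1}=T(I_p+\Sigma T)^{-1},\qquad K_*=(T^{-1}+\Sigma_*)^{-1},\qquad q=1+v^\top K_*v.$$

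Applied to (2.1), the formulas for a rank-one update give

$$|I_p+\Sigma T|=q\,|I_{p-1}+\Sigma_0T_0|,\qquad K=K_*-q^{-1}K_*vv^\top K_*.$$

In particular $v^\top Kv=(q-1)/q$. Completing the square in the Gaussian integral, and using (1.3) with $t=q-1$, we get

$$E\exp\big(-(m_i+Z_iv)^\top K_*(m_i+Z_iv)\big)=q^{-1/2}\exp(-m_i^\top Km_i),$$

$$E\exp(-U\,v^\top K_*v)=q^{-(\alpha-k/2)}\exp(-c\,v^\top Kv).$$

By independence and (2.2), the product of these $k+1$ equations is

$$E\operatorname{etr}(-K_*Y)=q^{-\alpha}\operatorname{etr}(-K\Delta).$$

Now multiply by $|I_{p-1}+\Sigma_0T_0|^{-\alpha}$. This gives (2.4), since $K_*$ is block diagonal with the blocks $T_0(I_{p-1}+\Sigma_0T_0)^{-1}$ and $t_p$.

*The induction step.* The matrix $Y_0$ is positive semi-definite of rank at most $k+1\le r+1$, and

$$(p-1)+(r+1)=p+r.$$

So, for every value of $Y_0$, the induction hypothesis provides an absolutely continuous distribution $P_{Y_0}$ with the Lt $L_{p-1}(T_0;\Sigma_0,Y_0)$. By the continuity theorem for Laplace transforms, it depends weakly continuously, hence measurably, on $Y_0$. Put $X_p=Y_{pp}$ and, given $Y$, draw $(X_1,\dots,X_{p-1})$ from $P_{Y_0}$. By (2.4) the vector $X=(X_1,\dots,X_p)\in(0,\infty)^p$ has the Lt $L_p(T;\Sigma,\Delta)$.

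Finally, $X$ has a pdf. The variable $X_p$ has one, being the sum of $\sigma_{pp}U$ and a variable independent of $U$. If $N\subset\mathbb R^p$ is a Borel set of Lebesgue measure zero, then its section $N_x$ at $x_p=x$ is a null set for almost all $x$. Hence $P(X\in N)=E\,P_{Y_0}(N_{X_p})=0$. $\square$

**Some further remarks.** For $r\le p-2$, theorem 1 includes non-integer values of $2\alpha$ below the range $2\alpha\ge p-1$ listed in [5] for general non-central distributions. It is not claimed that the bound is the best possible for every $p$ and $r$.

The mixture formula from which theorem 2 is deduced in [6] was not needed above, but it can be recovered in a few lines. Partition $\Sigma$ into blocks $\Sigma_{ij}$ of sizes $p_i\times p_j$, with $p_1+p_2=p$, and let $T_1,T_2$ be the corresponding diagonal blocks of $T$. Suppose $2\alpha>\max(p_1-1,p_2-1)$, and now put

$$A=\Sigma_{12}\Sigma_{22}^{-1},\qquad \Sigma_0=\Sigma_{11}-A\Sigma_{21},\qquad B=\begin{pmatrix}A\\ I_{p_2}\end{pmatrix}.$$

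With $\Sigma_*=\operatorname{diag}(\Sigma_0,0)$ and $K_*=(T^{-1}+\Sigma_*)^{-1}$ we have $\Sigma=\Sigma_*+B\Sigma_{22}B^\top$. Let $S$ have the central Wishart density

$$\Gamma_{p_2}(\alpha)^{-1}|\Sigma_{22}|^{-\alpha}|S|^{\alpha-(p_2+1)/2}\operatorname{etr}(-\Sigma_{22}^{-1}S),$$

where $\Gamma_{p_2}(\alpha)$ is the multivariate gamma function. Its Lt is $E\operatorname{etr}(-HS)=|I_{p_2}+\Sigma_{22}H|^{-\alpha}$ for positive semi-definite $H$. Therefore

$$E\operatorname{etr}(-K_*BSB^\top)=|I_p+B\Sigma_{22}B^\top K_*|^{-\alpha}=|I_p+\Sigma T|^{-\alpha}\,|I_{p_1}+\Sigma_0T_1|^{\alpha},$$

that is,

$$|I_p+\Sigma T|^{-\alpha}=E\big(L_{p_1}(T_1;\Sigma_0,ASA^\top)\operatorname{etr}(-T_2S)\big). \tag{2.5}$$

Since $[(p_1+r-1)/2]\le p_1-1$ for all $r\le p_1$, theorem 1 supplies the $\Gamma_{p_1}(\alpha,\Sigma_0,\Delta)$-pdf $g(\,\cdot\,;\alpha,\Sigma_0,\Delta)$ for every $\Delta$. We take a version that is jointly measurable in its argument and $\Delta$. In (2.5) substitute $S=D^{1/2}CD^{1/2}$, where $D=\operatorname{diag}(x_{p_1+1},\dots,x_p)$ and $C$ runs over the set $\mathcal C_{p_2}$ of correlation matrices. The Jacobian is $|D|^{(p_2-1)/2}$. By the uniqueness of the Lt, the $\Gamma_p(\alpha,\Sigma)$-pdf is equal almost everywhere to

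$$\frac{|D|^{\alpha-1}}{\Gamma_{p_2}(\alpha)\,|\Sigma_{22}|^{\alpha}}\int_{\mathcal C_{p_2}}g\big(x_1,\dots,x_{p_1};\alpha,\Sigma_0,AD^{1/2}CD^{1/2}A^\top\big)\,|C|^{\alpha-(p_2+1)/2}\operatorname{etr}\big(-\Sigma_{22}^{-1}D^{1/2}CD^{1/2}\big)\,dC,$$

which is theorem 1 of [6].
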